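# Systems of Variational Inclusions in Uniformly Smooth Banach Spaces: An Exact Coupling Condition and an Explicit Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cyclic system of variational inclusions with continuous operators $A_i$ and m-accretive operators $M_i$, constrained by a strict pseudocontraction, is studied in a uniformly smooth Banach space. One inequality on the $A_i$ is shown to be necessary and sufficient for the associated hierarchical variational inequality to be solvable for every consistent choice of the remaining data. Under this inequality an implicit algorithm converges strongly to the solution, and so does an explicit one if the $A_i$ are Lipschitz. For two $\zeta_i$-inverse-strongly accretive operators in a 2-uniformly smooth space with constant $c$, the usual bounds $\varsigma_i\le\zeta_i/c^2$ are relaxed to $\varsigma_1/\zeta_1+\varsigma_2/\zeta_2\le 2/c^2$. In infinite-dimensional Hilbert spaces this bound is exact: beyond it, no deterministic algorithm based on evaluations of the operators and their resolvents converges, even weakly, to a solution of every solvable system.

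**Keywords:** system of variational inclusions; accretive operator; pseudocontraction; explicit iteration; $P_0$-mapping

**MSC:** 47H06; 47H10; 47J25

## 1. Introduction

Let $X$ be a real uniformly smooth Banach space with normalized duality mapping $j$, and let $C\subset X$ be nonempty, closed and convex. Fix $N\ge2$, constants $\varsigma_i>0$, operators $A_i:C\to X$, and m-accretive operators $M_i$ with domains in $C$. We look for $(u_1,\dots,u_N)\in C^N$ such that

$$0\in\varsigma_i(A_iu_{i+1}+M_iu_i)+u_i-u_{i+1},\qquad i=1,\dots,N,\tag{1}$$

where $u_{N+1}=u_1$. The constants $\varsigma_i$ belong to the problem: in general, changing them changes the solutions.

Special cases: for $N=2$, (1) is the system studied in [1]. If, in addition, $X$ is a Hilbert space and both $M_i$ are the normal cone of $C$, it is the system of variational inequalities of [2].

Write $J_r^M=(I+rM)^{-1}$ and

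$$B_i=I-\varsigma_iA_i,\qquad P_i=J^{M_i}_{\varsigma_i}B_i,\qquad U=B_1P_2\cdots P_N,\qquad Q=J^{M_1}_{\varsigma_1}U.$$

System (1) says that $u_i=P_iu_{i+1}$, so its solutions correspond to the points $u_1$ of the fixed point set $F(Q)$. Given a strict pseudocontraction $T:C\to C$ and a contraction $f:C\to C$, put $\Omega=F(T)\cap F(Q)$. The hierarchical variational inequality asks for

$$x^*\in\Omega\quad\text{with}\quad\langle x^*-f(x^*),j(u-x^*)\rangle\ge0,\qquad\forall u\in\Omega.\tag{2}$$

Ceng, Postolache and Yao [1] solved (2) for $N=2$ by an implicit iteration and asked for an explicit one. They work in a uniformly convex and 2-uniformly smooth space with constant $c$, and their $A_i$ are $\zeta_i$-inverse-strongly accretive. The bounds $\varsigma_i\le\zeta_i/c^2$ enter through their Lemma 5. Explicit methods for closely related problems were given by Qin et al. [3], by Kamraksa and Wangkeeree [4], and, in $q$-uniformly smooth spaces, by Song et al. [5]. In all these papers the parameters are restricted one at a time, so that each $B_i$ is nonexpansive.

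On the other hand, Bartz et al. [6] and Giselsson and Moursi [7] showed that, in Hilbert spaces, one factor of a composition may be expansive if the others are sufficiently averaged. This suggests that the right hypothesis for (1) should couple the inclusions. We identify that hypothesis:

**(H)** *For all $u,v\in C^N$ there is an index $i$ such that*
$$\langle B_iu_{i+1}-B_iv_{i+1},\,j(u_i-v_i)\rangle\le\|u_i-v_i\|^2 .$$

This is the block $P_0$ property of the mapping $u\mapsto(u_i-B_iu_{i+1})_i$, a notion from finite-dimensional complementarity theory [8,9]. It does not involve the $M_i$, and it does not require the $A_i$ to be accretive or Lipschitz.

We prove that, for continuous $A_i$ and $\Omega\neq\emptyset$, condition (H) gives strong convergence of an implicit iteration, and of an explicit one when the $A_i$ are Lipschitz (Theorem 1). If (H) fails, then (2) has no solution for suitable $M_i$, $T$ and $f$, although $\Omega\ne\emptyset$ (Theorem 2). Thus no weaker hypothesis on the $A_i$ and $\varsigma_i$ gives the conclusion of [1] for all choices of the remaining data.

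For inverse-strongly accretive operators in $q$-uniformly smooth spaces, we verify (H) on a parameter region that, for $N=2$, has twice the area of the usual square (Theorem 3). In infinite-dimensional Hilbert spaces, no deterministic evaluation-based algorithm handles all solvable systems at any parameter value outside this region (Theorem 4). The main theorem of [1] is contained in Corollary 1.

Several ingredients come from earlier work. The convergence proof builds on Reich's resolvent theorem [10], viscosity approximation [11], iterative regularization [12] and anchored resolvent iterations [13]. The rate estimate follows Sabach and Shtern [14]. In Hilbert space, the interior of the region in Theorem 3 can also be reached by applying the composition rules of [6,7] to $U$. Theorem 4 combines planar configurations of the kind used in [15] with a resisting oracle in the sense of [16].

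## 2. Preliminaries

The modulus of smoothness of $X$ is
$$\rho_X(t)=\sup\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\ \|x\|=1,\ \|y\|\le1\}.$$
Uniform smoothness means $\rho_X(t)=o(t)$ as $t\to0$. It implies that $j$ is uniformly continuous on bounded sets. For $1<q\le2$ put $j_q(x)=\|x\|^{q-2}j(x)$, with $j_q(0)=0$. We use the following terminology.

(i) An operator $M$ is *accretive* if $\langle w-w',j(x-x')\rangle\ge0$ whenever $w\in Mx$ and $w'\in Mx'$. It is *m-accretive* if also $\operatorname{ran}(I+rM)=X$ for all $r>0$.

(ii) $A$ is *$\zeta$-inverse-strongly accretive of order $q$*, where $\zeta>0$, if $\langle Ax-Ay,j_q(x-y)\rangle\ge\zeta\|Ax-Ay\|^q$. Such an operator is Lipschitz. The order is 2 unless stated otherwise.

(iii) $T$ is a *pseudocontraction* if $I-T$ is accretive, and a *$\lambda$-strict pseudocontraction* if $I-T$ is $\lambda$-inverse-strongly accretive.

Resolvents of accretive operators are nonexpansive and satisfy

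$$\|J_r^Mx-J_r^My\|^2\le\langle x-y,j(J_r^Mx-J_r^My)\rangle.\tag{3}$$

The space $X$ is *$q$-uniformly smooth* if $\rho_X(t)=O(t^q)$. By [17], there is then $\kappa>0$ such that

$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+\kappa\|y\|^q,\qquad\forall x,y\in X.\tag{4}$$

For $q=2$ we write $\kappa=2c^2$, as in [1]. In a Hilbert space $\kappa=1$.

**Proposition 1** ([10,18]). *Let $G$ be accretive, with $G^{-1}0\neq\emptyset$ and $D(G)\subset C\subset\operatorname{ran}(I+rG)$ for all $r>0$. Then, for each $a\in C$, $J_r^Ga$ converges strongly to a point of $G^{-1}0$ as $r\to\infty$.*

**Proposition 2** ([19]). *If $M$ is m-accretive, $F:\overline{D(M)}\to X$ is continuous and $M+F$ is accretive, then $M+F$ is m-accretive.*

**Lemma 1.** *If $F:C\to X$ is accretive and $L$-Lipschitz, then $I-hF$ is $(1+2\rho_X(hL))$-Lipschitz for every $h>0$.*

**Proof.** Put $d=x-y$ and $b=Fx-Fy$. Accretivity gives $\|d+hb\|\ge\|d\|$, while $\|d+hb\|+\|d-hb\|\le2(1+\rho_X(hL))\|d\|$. Subtract the first inequality from the second. □

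**Lemma 2.** *If the $A_i$ are continuous and satisfy (H), then $U:C\to X$ is a continuous pseudocontraction.*

**Proof.** Continuity is clear. Fix $x,y\in C$ and $t\in(0,1)$. Put $u_1=u_{N+1}=x$ and
$$u_i=J^{M_i}_{\varsigma_i}(tB_iu_{i+1}),\qquad i=N,\dots,2.$$
Define $v_i$ from $y$ in the same way, and let $d_i=u_i-v_i$. We claim that

$$\langle B_1u_2-B_1v_2,j(x-y)\rangle\le\|x-y\|^2.\tag{5}$$

If some $d_i$ vanishes, then $d_2=0$ and (5) is trivial. Otherwise (3) gives, for $i\ge2$,
$$\langle B_iu_{i+1}-B_iv_{i+1},j(d_i)\rangle\ge\|d_i\|^2/t>\|d_i\|^2.$$
The index supplied by (H) must therefore be $1$, which proves (5). As $t\to1$, we have $B_1u_2\to Ux$ and $B_1v_2\to Uy$. □

In the next two lemmas, $1<q\le 2$ and $p=q/(q-1)$. Inequality (6) is the familiar duality between smoothness and convexity; see [20].

**Lemma 3.** *Assume (4), and put $\omega(s)=\kappa^{1-p}s^p/p$. For all $d,w\in X$, with $s=\|j_q(d)-j_q(w)\|$,*

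$$\langle d,j_q(w)\rangle\le\tfrac1q\|d\|^q+\tfrac1p\|w\|^q-\omega(s).\tag{6}$$

*Let $A$ be $\zeta$-inverse-strongly accretive of order $q$, let $B=I-\varsigma A$, and put $\theta=\varsigma(\kappa/(q\zeta))^{1/(q-1)}$. If $d=x-y$ with $x,y\in C$, then*

$$\langle Bx-By,j_q(w)\rangle\le\tfrac1q\|d\|^q+\tfrac1p\|w\|^q-(1-\theta)\omega(s).\tag{7}$$

**Proof.** We use the identity $\sup_{t\ge0}(ts-bt^q/q)=b^{1-p}s^p/p$ for $b>0$. The function $D(d)=\frac1q\|d\|^q+\frac1p\|w\|^q-\langle d,j_q(w)\rangle$ is nonnegative by Young's inequality. By (4),
$$0\le D(d+z)\le D(d)+\langle z,j_q(d)-j_q(w)\rangle+\tfrac\kappa q\|z\|^q.$$
Taking the infimum over $z$ gives (6). With $a=Ax-Ay$, we also have
$$-\varsigma\langle a,j_q(w)\rangle\le\varsigma(\|a\|s-\zeta\|a\|^q)\le\varsigma(q\zeta)^{1-p}s^p/p=\theta\omega(s).$$
Adding this to (6) gives (7). □

**Lemma 4.** *Let finitely many vectors $z_i$ of a normed space have sum zero. Suppose that $b_l<0<b_i$ for $i\ne l$, and that $\sum_{i\ne l}(|b_l|/b_i)^{q-1}\le1$. Then $\sum_ib_i\|z_i\|^p\ge0$.*

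**Proof.** The triangle inequality and Hölder's inequality give
$$|b_l|^{1/p}\|z_l\|\le\sum_{i\ne l}(|b_l|/b_i)^{1/p}\,b_i^{1/p}\|z_i\|\le\Big(\sum_{i\ne l}b_i\|z_i\|^p\Big)^{1/p},$$
since $q/p=q-1$. □

## 3. Main Results

Below, $\epsilon_n\downarrow0$ means that $\{\epsilon_n\}$ is nonincreasing with limit zero.

**Theorem 1.** *Let $X$ be uniformly smooth, and let $A_1,\dots,A_N$ be continuous and satisfy (H). Let $f:C\to C$ be a contraction with coefficient $k\in[0,1)$, let $V:C\to C$ be nonexpansive, and let $T:C\to C$ be a $\lambda$-strict pseudocontraction with $\Omega\ne\emptyset$. Fix $\mu\in(0,1)$ and put*
$$M=(1-\mu)\varsigma_1M_1,\qquad R=\mu T+(1-\mu)U,\qquad G=M+I-R.$$
*Let $\alpha_n,\gamma_n\in(0,1)$ and $\beta_n,\delta_n\in[0,1)$ satisfy*

(i) $\alpha_n+\beta_n+\gamma_n+\delta_n=1$;

(ii) $\alpha_n\to0$ *and* $\beta_n/\alpha_n\to0$;

(iii) $\sum_n\alpha_n=\infty$.

*Put $\epsilon_n=\alpha_n/\gamma_n$. Starting from $x_0\in C$, compute*

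$$x_n=J^M_{\gamma_n}\big(\alpha_nf(x_{n-1})+\beta_nVx_{n-1}+\delta_nx_{n-1}+\gamma_nR\tilde x_n\big)\tag{8}$$

*in one of the following ways.*

(I) *Implicitly: $\tilde x_n=x_n$, and either $\gamma_n\to1$ or $\epsilon_n\downarrow0$.*

(E1) *Explicitly: $\tilde x_n=x_{n-1}$, $\epsilon_n\downarrow0$, the $A_i$ are Lipschitz, and $\rho_X(t\gamma_n)/\alpha_n\to0$ for every $t>0$.*

(E2) *Explicitly: $\tilde x_n=x_{n-1}$, $\epsilon_n\downarrow0$, and $(1-h)I+hR$ is nonexpansive for some $h$ with $\limsup_n\gamma_n<h\le1$.*

*Then $\{x_n\}$ is well defined and converges strongly to a point $x^*$. Moreover:*

(a) *$(x_n,P_2\cdots P_Nx_n,\dots,P_Nx_n)$ converges to a solution of (1).*

(b) *$x^*$ is the unique solution of (2).*

(c) *In case (E2), if $\gamma_n=\gamma$, $\beta_n=0$ and $\alpha_n=\frac{2}{(1-k)(n+n_0)}$, then $\operatorname{dist}(0,Gx_n)=O(1/n)$. If also $T=I$, then $\|x_n-Qx_n\|=O(1/n)$.*

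**Proof.** *Step 1: the operator $G$.* By Lemma 2, $R$ is a continuous pseudocontraction. Hence $G$ is m-accretive, by Proposition 2. We have
$$G=(1-\mu)(\varsigma_1M_1+I-U)+\mu(I-T),$$
and the zeros of the accretive operator $\varsigma_1M_1+I-U$ are the points of $F(Q)$. Thus $\Omega\subset G^{-1}0$.

Conversely, suppose that $0=(1-\mu)w+\mu(x-Tx)$ with $w\in(\varsigma_1M_1+I-U)x$. Pairing with $j(x-u)$, where $u\in\Omega$, gives $0\ge\mu\lambda\|x-Tx\|^2$. So $x=Tx$ and $w=0$. Therefore $G^{-1}0=\Omega$.

Let $\xi_n$ denote the argument of the resolvent in (8). Then (8) reads

$$\xi_n-x_n\in\gamma_nMx_n.\tag{9}$$

In case (I), this says that $x_n$ is the image under $J^G_{\gamma_n/(1-\gamma_n)}$ of a convex combination of $f(x_{n-1})$, $Vx_{n-1}$ and $x_{n-1}$. So the sequence is well defined in every case.

*Step 2: the limit.* By Proposition 1, $\Pi a=\lim_{r\to\infty}J_r^Ga$ defines a nonexpansive retraction of $C$ onto $\Omega$. Let $x^*$ be the fixed point of the contraction $\Pi f$, and put
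$$z_r=J_r^Gf(x^*),\qquad w_r=(f(x^*)-z_r)/r\in Gz_r.$$
Then $z_r\to x^*$. For $u\in\Omega$, accretivity gives $\langle f(x^*)-z_r,j(z_r-u)\rangle\ge0$. Letting $r\to\infty$ shows that $x^*$ solves (2). If $x'$ is another solution, adding the two inequalities gives $(1-k)\|x^*-x'\|^2\le0$.

*Step 3: a one-step estimate.* Let $w\in Gz$, so that $w-z+Rz\in Mz$. From (9) and the accretivity of $M$,
$$\begin{aligned}\|x_n-z\|^2\le\big\langle&\alpha_n(f(x_{n-1})-f(z))+\beta_n(Vx_{n-1}-Vz)\\&+\delta_n(x_{n-1}-z)+\gamma_n(R\tilde x_n-Rz)+\alpha_ng_n,\ j(x_n-z)\big\rangle,\end{aligned}$$
where
$$g_n=f(z)-z+\frac{\beta_n}{\alpha_n}(Vz-z)-\frac{w}{\epsilon_n}.$$

In case (I), use $\langle Rx_n-Rz,j(x_n-z)\rangle\le\|x_n-z\|^2$, move this term to the left, and divide by $1-\gamma_n$. In this case put $a_n=\alpha_n/(1-\gamma_n)$.

In the explicit cases put $a_n=\alpha_n$ and $h_n=\gamma_n/(\gamma_n+\delta_n)$. Then $h_n/\gamma_n\to1$ and
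$$\delta_nI+\gamma_nR=(\gamma_n+\delta_n)\big(I-h_n(I-R)\big).$$
This mapping has Lipschitz constant at most $\gamma_n+\delta_n+o(\alpha_n)$. In case (E1) this follows from Lemma 1, since $R$ is Lipschitz. In case (E2) it follows from $h_n\le h$ for large $n$.

Put $\nu=(1-k)/2$. In all cases $0<a_n\le1$, $\sum_na_n=\infty$, and, for large $n$,

$$\|x_n-z\|^2\le(1-\nu a_n)\|x_{n-1}-z\|\|x_n-z\|+a_n\langle g_n,j(x_n-z)\rangle.\tag{10}$$

For $(z,w)=(x^*,0)$ the sequence $\{g_n\}$ is bounded, and (10) gives
$$\|x_n-x^*\|\le(1-\nu a_n)\|x_{n-1}-x^*\|+a_n\sup_m\|g_m\|.$$
Hence $\{x_n\}$ is bounded. For any pair $w\in Gz$, inequality (10) and $2st\le s^2+t^2$ also give

$$\|x_n-z\|^2\le(1-\nu a_n)\|x_{n-1}-z\|^2+2a_n\langle g_n,j(x_n-z)\rangle.\tag{11}$$

*Step 4: convergence.* Put $E_n=\|x_n-x^*\|^2$ and $\chi_n=\langle f(x^*)-x^*,j(x_n-x^*)\rangle$. Taking $(z,w)=(x^*,0)$ in (11), we get

$$E_n\le(1-\nu a_n)E_{n-1}+2a_n\chi_n+o(a_n).\tag{12}$$

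Let $\eta>0$. Since $j$ is uniformly continuous on bounded sets, we can fix $r$ such that
$$\chi_n\le\langle f(x^*)-z_r,j(x_n-z_r)\rangle+\eta,\qquad\forall n.$$
Put $\phi_n=\|x_n-z_r\|^2$. Take $(z,w)=(z_r,w_r)$ in (11) and multiply by $r\epsilon_n$, which tends to zero in every case. This gives
$$2a_n\langle f(x^*)-z_r,j(x_n-z_r)\rangle\le r\epsilon_n(\phi_{n-1}-\phi_n)+o(a_n).$$
Together with (12), it yields

$$E_n+r\epsilon_n\phi_n\le(1-\nu a_n)E_{n-1}+r\epsilon_n\phi_{n-1}+2\eta a_n+o(a_n).\tag{13}$$

If $\epsilon_n\downarrow0$, put $\widetilde E_n=E_n+r\epsilon_n\phi_n$, and note that $\epsilon_n\le\epsilon_{n-1}$ and $a_n\epsilon_{n-1}\phi_{n-1}=o(a_n)$. Otherwise we are in case (I) with $\gamma_n\to1$. Then $\epsilon_n/a_n=(1-\gamma_n)/\gamma_n\to0$, and we put $\widetilde E_n=E_n$. In both situations, (13) gives
$$\widetilde E_n\le(1-\nu a_n)\widetilde E_{n-1}+3\eta a_n$$
for large $n$. Thus $\widetilde E_n-3\eta/\nu\le(1-\nu a_n)(\widetilde E_{n-1}-3\eta/\nu)$. Since $\sum_na_n=\infty$, it follows that $\limsup_nE_n\le3\eta/\nu$. As $\eta$ is arbitrary, $x_n\to x^*$. This proves (b), and (a) follows from the continuity of the $P_i$.

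*Step 5: the rate.* Under the assumptions of (c),
$$\begin{aligned}\xi_{n+1}-\xi_n={}&\alpha_{n+1}(f(x_n)-f(x_{n-1}))+\delta_{n+1}(x_n-x_{n-1})\\&+\gamma(Rx_n-Rx_{n-1})+(\alpha_{n+1}-\alpha_n)(f(x_{n-1})-x_{n-1}).\end{aligned}$$
Put $D_n=\|x_n-x_{n-1}\|$ and $m=n+n_0$. For large $n$ we obtain $D_{n+1}\le(1-\frac2{m+1})D_n+O(n^{-2})$, that is,
$$(m+1)mD_{n+1}\le m(m-1)D_n+O(1).$$
Hence $D_n=O(1/n)$. By (9), the set $Gx_n$ contains
$$v_n=\gamma^{-1}\big[\alpha_n(f(x_{n-1})-x_n)+\delta_n(x_{n-1}-x_n)\big]+Rx_{n-1}-Rx_n.$$
Since $R$ is Lipschitz in case (E2), $\|v_n\|=O(1/n)$. If $T=I$, then $x_n=J^{M_1}_{\varsigma_1}(Ux_n+v_n/(1-\mu))$, so $\|x_n-Qx_n\|\le\|v_n\|/(1-\mu)$. □

**Remark 1.** Parameters for (E1) always exist and can be chosen independently of the operators. Take $\beta_n=0$. In every $q$-uniformly smooth space one may use
$$\gamma_n=\frac1{2\sqrt n},\qquad\alpha_n=\frac{\gamma_n}{\log(n+2)}.$$
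In a general uniformly smooth space, choose $t_l\downarrow0$ with $t_l\le1/2$ and $\rho_X(lt_l)\le t_l/l^2$. For $l=1,2,\dots$ in turn, use $(\gamma_n,\alpha_n)=(t_l,t_l/l)$ for $\lceil l/t_l\rceil$ consecutive indices.

We next show that (H) cannot be weakened for any given family of continuous operators.

**Theorem 2.** *Let $X$ be uniformly smooth. Fix $C$, the constants $\varsigma_i$, and continuous operators $A_i:C\to X$. The following are equivalent.*

(i) *Condition (H) holds.*

(ii) *For all m-accretive $M_i$ with domains in $C$, the set $F(Q)$ is empty or connected.*

(iii) *For all such $M_i$, all strict pseudocontractions $T$ with $\Omega\ne\emptyset$, and all contractions $f$, problem (2) has a solution.*

**Proof.** Assume (i). Theorem 1 gives (iii). If $F(Q)\ne\emptyset$, Step 2 with $T=I$ shows that $F(Q)=\Pi(C)$, which is connected. This gives (ii).

Now suppose that (H) fails for $u,v\in C^N$. Then all $d_i=u_i-v_i$ are nonzero. Put $\psi_i=j(d_i)/\|d_i\|^2$ and
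$$b_i(t)=\langle B_i(v_{i+1}+td_{i+1}),\psi_i\rangle,\qquad t\in[0,1].$$
The function $b_i$ is continuous, and $b_i(1)-b_i(0)>1$. Choose $\tau_i$ with
$$b_i(0)<\tau_i<\tau_i+1<b_i(1).$$
Let $\mathcal N$ be the normal cone of $[0,1]\subset\mathbb R$, and let $\pi$ be the projection onto $[0,1]$. Define $M_i$, with domain the segment $[v_i,u_i]\subset C$, by
$$\varsigma_iM_i(v_i+td_i)=\{w\in X:\ \langle w+v_i,\psi_i\rangle-\tau_i\in\mathcal N(t)\}.$$
Since $j((t-t')d_i)=(t-t')\|d_i\|^2\psi_i$ and $\mathcal N$ is monotone, $M_i$ is accretive. Since $\langle d_i,\psi_i\rangle=1$, for $r>0$ the inclusion $x\in(I+r\varsigma_iM_i)(v_i+td_i)$ is equivalent to
$$t=\pi\big(\langle x-v_i,\psi_i\rangle+r(\langle v_i,\psi_i\rangle-\tau_i)\big).$$
So $M_i$ is m-accretive. Taking $r=1$, we find
$$P_i(v_{i+1}+td_{i+1})=v_i+\pi(b_i(t)-\tau_i)\,d_i.$$
Each function $t\mapsto\pi(b_i(t)-\tau_i)$ equals $0$ near $0$ and equals $1$ near $1$. The same is true of their composition. Hence $F(Q)$ is a subset of $[v_1,u_1]$ that contains both endpoints and omits some point $a=v_1+t_0d_1$ with $0<t_0<1$. Thus (ii) fails.

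Take $T=I$ and $f\equiv a$. For $x=v_1+td_1$ and $x'=v_1+sd_1$ in $\Omega$,
$$\langle x-f(x),j(x'-x)\rangle=(t-t_0)(s-t)\|d_1\|^2.$$
This is negative for $s=0$ if $t>t_0$, and for $s=1$ if $t<t_0$. Thus (iii) fails as well. □

**Remark 2.** Condition (H) holds if the Lipschitz constants of the $B_i$ have product at most $1$, which covers the parameter ranges of [1–5]. It also holds in quite different situations. Let $N=2$.

- If $X=\mathbb R$, it suffices that $B_1$ be nonincreasing and $B_2$ nondecreasing. No Lipschitz condition is needed.
- If $X$ is a Hilbert space and $B_2$ is bounded and linear, it suffices that $B_1+B_2^*$ be 2-Lipschitz. Indeed, adding the two reversed inequalities in (H) would give $\|d_1\|^2+\|d_2\|^2<2\|d_1\|\|d_2\|$.

For example, $A_1=A_2$ may be any nonzero bounded skew-adjoint operator, with $\varsigma_1=\varsigma_2$ arbitrarily large. These $A_i$ are not inverse-strongly accretive, and $\|B_i\|$ is arbitrarily large.

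We now specialize to inverse-strongly accretive operators. Let $\Theta_q$ be the set of $\theta\in(0,\infty)^N$ such that either all $\theta_i\le1$, or there is an index $l$ with

$$\theta_l>1,\qquad\theta_i<1\ \ (i\ne l),\qquad\sum_{i\ne l}\Big(\frac{\theta_l-1}{1-\theta_i}\Big)^{q-1}\le1.\tag{14}$$

For $N=2$, membership in $\Theta_q$ means exactly that $\theta_1+\theta_2\le2$.

**Theorem 3.** *Let $X$ be $q$-uniformly smooth, with constant $\kappa$ in (4). Let $A_i$ be $\zeta_i$-inverse-strongly accretive of order $q$, and put $\theta_i=\varsigma_i(\kappa/(q\zeta_i))^{1/(q-1)}$.*

(i) *If $\theta\in\Theta_q$, then (H) holds.*

(ii) *If all $\theta_i\le1$, or if (14) holds with strict inequality in the sum, then $(1-h)I+hU$ is nonexpansive for all sufficiently small $h>0$.*

**Proof.** (i) Suppose that (H) fails for $u,v\in C^N$. Put $d_i=u_i-v_i$ and $s_i=\|j_q(d_{i+1})-j_q(d_i)\|$. Then $\|d_i\|^q<\langle B_iu_{i+1}-B_iv_{i+1},j_q(d_i)\rangle$, so (7) gives
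$$\tfrac1q\|d_i\|^q<\tfrac1q\|d_{i+1}\|^q-(1-\theta_i)\omega(s_i).$$
Summing around the cycle, we get $\sum_i(1-\theta_i)s_i^p<0$. This is impossible if all $\theta_i\le1$. Under (14) it contradicts Lemma 4, because the vectors $j_q(d_{i+1})-j_q(d_i)$ have sum zero.

(ii) Let $x,y\in C$ and $h\in(0,1)$. Put $d_{N+1}=x-y$,
$$d_i=P_i\cdots P_Nx-P_i\cdots P_Ny\quad(2\le i\le N),\qquad d_1=(1-h)(x-y)+h(Ux-Uy).$$
Define $s_1,\dots,s_N$ as above, and put $s_0=\|j_q(d_1)-j_q(d_{N+1})\|$. By (3) and (7),

$$\tfrac1q\|d_i\|^q\le\tfrac1q\|d_{i+1}\|^q-(1-\theta_i)\omega(s_i),\qquad 2\le i\le N.\tag{15}$$

Pair the definition of $d_1$ with $j_q(d_1)$, and apply (6) and (7). This gives
$$\tfrac1q\|d_1\|^q\le(1-h)\big[\tfrac1q\|x-y\|^q-\omega(s_0)\big]+h\big[\tfrac1q\|d_2\|^q-(1-\theta_1)\omega(s_1)\big].$$
Inserting (15), we obtain
$$\tfrac1q\|d_1\|^q\le\tfrac1q\|x-y\|^q-h\Big[\frac{1-h}{h}\,\omega(s_0)+\sum_{i=1}^N(1-\theta_i)\omega(s_i)\Big].$$
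The last bracket is nonnegative if all $\theta_i\le1$. Otherwise, Lemma 4 shows that it is nonnegative as soon as
$$\Big(\frac{h(\theta_l-1)}{1-h}\Big)^{q-1}+\sum_{i\ne l}\Big(\frac{\theta_l-1}{1-\theta_i}\Big)^{q-1}\le1,$$
and this holds for small $h$. □

The next result concerns the setting of [1], without uniform convexity. The parameter range used there is $\theta_1,\theta_2\le1$.

**Corollary 1.** *Let $X$ be 2-uniformly smooth and $N=2$. Let $A_i$ be $\zeta_i$-inverse-strongly accretive, and put $\theta_i=c^2\varsigma_i/\zeta_i$. Let $f,V,T,\mu$ be as in Theorem 1, with $\Omega\ne\emptyset$, and assume conditions (i)–(iii) of that theorem.*

(a) *Suppose that $\theta_1+\theta_2\le2$, $\alpha_n/\gamma_n\downarrow0$ and $\gamma_n^2/\alpha_n\to0$. Then the explicit iteration*
$$\begin{cases}y_n=J^{M_2}_{\varsigma_2}(x_{n-1}-\varsigma_2A_2x_{n-1}),\\[2pt] x_n=J^{M_1}_{\gamma_n(1-\mu)\varsigma_1}\big(\alpha_nf(x_{n-1})+\beta_nVx_{n-1}+\delta_nx_{n-1}+\gamma_n[\mu Tx_{n-1}+(1-\mu)(y_n-\varsigma_1A_1y_n)]\big)\end{cases}$$
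*converges strongly to a solution $(x^*,y^*)$ of (1), and $x^*$ solves (2). If $\theta_1+\theta_2<2$, the condition $\gamma_n^2/\alpha_n\to0$ may be replaced by taking $\gamma_n$ to be a sufficiently small constant, and Theorem 1(c) applies.*

(b) *Suppose that $\theta_1,\theta_2<2$, $(2-\theta_1)(2-\theta_2)\ge1$ and $\gamma_n\to1$. Let $S=(1-\alpha)I+\alpha T$ with $\alpha\in(0,1]$. Then the implicit iteration of [1],*
$$x_n=\alpha_nf(x_{n-1})+\delta_nx_{n-1}+\beta_nVx_{n-1}+\gamma_n[\mu Sx_n+(1-\mu)Qx_n],\qquad y_n=P_2x_n,$$
*is well defined and has the same limit $(x^*,y^*)$.*

**Proof.** (a) Apply Theorem 3(i) and case (E1) of Theorem 1. By (4), the mapping $(1-h)I+hT$ is nonexpansive for $h\le\lambda/c^2$. Together with Theorem 3(ii), this gives case (E2) when $\theta_1+\theta_2<2$.

(b) Put $d_3=x-y$, $d_2=P_2x-P_2y$ and $d_1=Qx-Qy$, and define $s_0,s_1,s_2$ as before. Now (15) holds for $i=1,2$. Combining it with (6) gives
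$$\langle d_1,j(d_3)\rangle\le\|d_3\|^2-\big[\omega(s_0)+(1-\theta_1)\omega(s_1)+(1-\theta_2)\omega(s_2)\big].$$
The bracket is nonnegative if both $\theta_i\le1$. If, say, $\theta_1>1$, the hypothesis gives $\theta_2<1$ and
$$(\theta_1-1)+\frac{\theta_1-1}{1-\theta_2}\le1,$$
so the bracket is nonnegative by Lemma 4. Thus $Q$, and hence $R'=\mu S+(1-\mu)Q$, is a Lipschitz pseudocontraction of $C$ into itself.

Put $G'=I-R'$. The pairing argument of Step 1 gives $(G')^{-1}0=\Omega$. For $a\in C$, $r>0$ and small $h>0$, the mapping
$$x\mapsto(1-h-hr)x+hrR'x+ha=(1-h)\Big(I-\frac{hr}{1-h}G'\Big)x+ha$$
sends $C$ into $C$ and is a contraction, by Lemma 1. Its fixed point satisfies $x+rG'x=a$. So $G'$ satisfies the hypotheses of Proposition 1, and the iteration is well defined.

The iteration has the form (9), with $M=0$ on $C$ and $R'$ in place of $R$. In case (I), Steps 2–4 use only that $M$ is accretive, that $R$ is a pseudocontraction, and that Proposition 1 applies to $G$ with $G^{-1}0=\Omega$. They therefore give the conclusion. □

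Our last theorem shows that, in Hilbert space, the boundary of $\Theta_2$ is a limit for every deterministic method of the following kind.

A *deterministic algorithm* knows all the data except $M_1$. At step $n$ it requests one value $J_r^{M_1}x$ or $M_1x$ of its choice, and then outputs a point $x_n$. Requests and outputs may be arbitrary functions of the answers received so far. Methods with inner loops are included, since the latest output may be repeated.

**Theorem 4.** *Let $X=C=H$ be an infinite-dimensional Hilbert space. Let $\varsigma_i,\zeta_i>0$ be such that $\theta=(\varsigma_i/(2\zeta_i))_i\notin\Theta_2$. Then there are linear $\zeta_i$-inverse-strongly monotone operators $A_i$ and maximal monotone operators $M_2,\dots,M_N$ with the following property. For every deterministic algorithm there is a maximal monotone $M_1$ such that (1) is solvable, but the outputs do not converge weakly to a point of $F(Q)$.*

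**Proof.** *Step 1: a cycle with gain greater than one.* There are real numbers $s_i$ with
$$\sum_is_i=0,\qquad\sum_i(1-\theta_i)s_i^2<0.$$
To see this, choose $l$ with $\theta_l>1$. If $\theta_i\ge1$ for some $i\ne l$, take $s_l=1$, $s_i=-1$, and the other entries zero. Otherwise take $s_i=1/(1-\theta_i)$ for $i\ne l$, and $s_l=-\sum_{i\ne l}s_i$; the required inequality is then the failure of (14).

Put $\eta_i=\theta_i+(1-\theta_i)\cos(\epsilon s_i)$. Since
$$\prod_i\eta_i=1-\frac{\epsilon^2}{2}\sum_i(1-\theta_i)s_i^2+O(\epsilon^4),$$
we can fix $\epsilon>0$ such that $\prod_i\eta_i=1+\sigma$ with $\sigma>0$.

Write $H=Y\oplus Y$, where $Y$ is an infinite-dimensional Hilbert space with an orthonormal sequence $e_1,e_2,\dots$. Choose angles with $\vartheta_{i+1}-\vartheta_i=\epsilon s_i$ and $\vartheta_{N+1}=\vartheta_1$. Define linear isometries $L_i:Y\to H$ by $L_it=(t\cos\vartheta_i,t\sin\vartheta_i)$, and set
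$$A_i=\frac1{2\zeta_i}(I-L_iL_{i+1}^*).$$
As $L_iL_{i+1}^*$ is nonexpansive, $A_i$ is $\zeta_i$-inverse-strongly monotone. Moreover, $L_i^*B_iL_{i+1}=\eta_iI$. For $i\ge2$, let $M_i$ be the normal cone of the subspace $L_iY$, whose resolvents equal $L_iL_i^*$. Then
$$L_1^*UL_1=(1+\sigma)I.$$

*Step 2: encoding an equation.* Let $g:Y\to\mathbb R$ be 1-Lipschitz. The mapping $\Gamma t=\sigma(t+g(t)e_1)$ is monotone. Define a monotone operator $M_1$, with domain $L_1Y$, by
$$\varsigma_1M_1(L_1t)=\{w\in H:\ L_1^*w=\Gamma t\}.$$
For $r>0$, we have $J^{M_1}_{r\varsigma_1}x=L_1t$ exactly when

$$t=\frac{L_1^*x-r\sigma g(t)e_1}{1+r\sigma}.\tag{16}$$

This equation has a unique solution by the contraction principle, so $M_1$ is maximal monotone. Taking $r=1$ and $x=UL_1t$, we obtain
$$F(Q)=\{L_1t:\ g(t)=0\}.$$
For each request there is a point $t\in Y$ such that the answer is unchanged whenever $g$ is replaced by a 1-Lipschitz function with the same value at $t$. For a resolvent request this is the solution of (16). For a request $M_1x$ it is $L_1^*x$.

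*Step 3: a family of functions.* Put $r_m=8^{-m}$. A *chain* is a finite or infinite sequence $z_0,z_1,\dots$ in $Y$ in which each $z_{m+1}$ has the form $z_m+\frac12r_me_l$ for some $l$. Given two chains starting at $z_0^\pm=\pm3e_1$, define
$$g(t)=\frac87-\sum_{\pm}\sum_m\min\big\{r_m,\ \max\{0,\ 2r_m-\|t-z_m^\pm\|\}\big\}.$$
Within a chain, the closed ball with centre $z_{m+1}$ and radius $2r_{m+1}$ lies in the closed ball with centre $z_m$ and radius $3r_m/4$. The terms of the two chains are supported in the disjoint balls $\|t\mp3e_1\|\le2$. Hence the closed shells $r_m\le\|t-z_m^\pm\|\le2r_m$ are pairwise disjoint.

Each term is 1-Lipschitz, and is locally constant outside its shell. So every finite partial sum is locally, and hence globally, 1-Lipschitz. Thus $g$ is 1-Lipschitz.

Since $\sum_{m\ge0}r_m=8/7$, the zeros of $g$ are exactly the limits of the infinite chains. The limit $t$ of an infinite chain with sign $\pm$ satisfies $\pm\langle t,e_1\rangle\ge2$.

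*Step 4: the adversary.* Start with the two one-term chains. At step $n$, answer the request using the current $g$, and record the point $t_n$ supplied by Step 2. After seeing $x_n$, extend the minus chain by one term if $\langle x_n,L_1e_1\rangle\ge0$, and extend the plus chain otherwise.

If the chosen chain ends at $z_m$, the open balls with centres $z_m+\frac12r_me_l$, $l\ge1$, and radius $r_m/4$ are pairwise disjoint. Choose $l$ so that the corresponding ball contains none of $t_1,\dots,t_n$. The new term of $g$ vanishes outside this ball, so no recorded value changes.

Let $g$ be defined by the final chains. By Step 2, the corresponding $M_1$ gives exactly the answers used above. At least one chain is infinite, so (1) is solvable.

Suppose that $x_n\rightharpoonup L_1t$ with $g(t)=0$. Then $t$ is the limit of an infinite chain. If this is the plus chain, then $\langle x_n,L_1e_1\rangle\to\langle t,e_1\rangle\ge2$. From some step on only the minus chain is extended, so the plus chain is finite, a contradiction. The case of the minus chain is symmetric. □

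**Corollary 2.** *Let $H$ be an infinite-dimensional Hilbert space and $N=2$, and fix $\varsigma_i,\zeta_i>0$. Consider all solvable systems (1) on $H$ with $\zeta_i$-inverse-strongly monotone $A_i$ and maximal monotone $M_i$. A deterministic algorithm that converges to a point of $F(Q)$ for every such system exists if and only if*
$$\frac{\varsigma_1}{\zeta_1}+\frac{\varsigma_2}{\zeta_2}\le4.$$
*This holds whether convergence is understood in the strong or in the weak sense.*

**Proof.** Sufficiency follows from Corollary 1(a), with $c^2=1/2$, $T=V=I$, $f=0$, and the parameters of Remark 1. Necessity is Theorem 4. □

## 4. Conclusions

For continuous operators in a uniformly smooth Banach space, condition (H) characterizes when the hierarchical problem (2) is solvable for all consistent choices of the remaining data. Under (H), the solution is the strong limit of an implicit iteration and, for Lipschitz operators, of an explicit one. This answers the question in [1] under weaker assumptions on the space, the operators and the constants $\varsigma_i$. The explicit method does require resolvents of $M_1$ with parameters other than $\varsigma_1$.

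For inverse-strongly accretive operators, we have proved that the region of Theorem 3 is exact only in infinite-dimensional Hilbert spaces. In other $q$-uniformly smooth spaces it is proved to be sufficient, and we do not know the exact region for this class of operators in $L^p$ with $p\ne2$.
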